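# Finding the edges of a weighted graph: real weights versus integer weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choi and Kim showed that $O(m\log n/\log m)$ additive or cross-additive queries find the edges of a graph with $n$ vertices, at most $m$ edges and polynomially bounded real weights, provided $m$ is at least a suitable power of $\log n$. They conjectured that this remains optimal when $m$ is close to $n^2$, where the counting bound is weaker.

We prove the conjecture. Weights in $[1,2]$ force $\Omega(m)$ queries, even for adaptive randomized (Borel) algorithms that may ask arbitrary linear forms.

We then show that the same statement is false for integer weights. If these have absolute value at most $n^b$ for a constant $b$, an adaptive randomized algorithm finds the edges with
$$O\!\left(\frac{m\log\big((n^2/m)\log n\big)}{\log m}\right)$$
queries. This is $o(m)$ for $m=n^{2-o(1)}$, too few to determine the weights. For $b\ge10$, with weights of both signs allowed, the bound is optimal, and every deterministic or non-adaptive algorithm needs $\Omega(m\log n/\log m)$ queries. The algorithm rests on a 0/1 matrix, built from projective planes, that reads different unknowns modulo different primes.

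*Keywords:* combinatorial search, graph finding, coin weighing, lower bounds, projective planes

## 1. Introduction

### 1.1. Graph finding problem

A weighted graph on $[n]$ is hidden from us. An *additive query* returns the total weight of the edges inside a vertex set. A *cross-additive query* returns the total weight of the edges between two disjoint sets, and three additive queries simulate it. We want to learn which pairs are edges. The weights themselves are not required.

Throughout, logarithms are binary, $n$ is sufficiently large, and
$$N=\binom n2,\qquad 2\le m\le N,\qquad K=n^2/m .$$
A randomized algorithm must succeed with probability at least $2/3$ on every admissible input. We count queries in the worst case. Algorithms are assumed to be Borel measurable, which matters only for real weights. Our upper bounds use cross-additive queries, and our lower bounds hold for both types.

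On an unweighted graph with at most $m$ edges, a query has at most $m+1$ possible answers. Hence every algorithm, adaptive and randomized or not, needs
$$\Omega\!\left(\frac{m\log K}{\log m}\right)\tag{1}$$
queries. Choi and Kim [6] matched this bound for unweighted graphs. They also considered the following problem, for constants $a,b>0$.

**Problem 1** *(Real weights).*

INPUT: a graph on $[n]$ with at most $m$ edges, whose weights are reals with absolute values in $[n^{-a},n^b]$

OUTPUT: its edge set

For $m\ge(\log n)^\alpha$, with $\alpha$ a large constant, they solved it deterministically and non-adaptively with
$$O\!\left(\frac{m\log n}{\log m}\right)=O\!\left(m+\frac{m\log K}{\log m}\right)\tag{2}$$
queries. Bshouty and Mazzawi later obtained (2), with an algorithm of the same kind, for all $m$ and arbitrary real weights (see [3, Theorem 1 and Lemma 9] and [4]).

The two bounds agree for $m\le n^{2-\varepsilon}$. For dense graphs they differ by a factor of $\log m$, and Choi and Kim conjectured that (2) is optimal there too [6, Section 1.1]. Linear algebra confirms this for deterministic non-adaptive algorithms. It is also clear that recovering the *weights* takes $\Omega(m)$ queries. But a dense graph has only $2^{O(m)}$ possible edge sets, and a single answer carries at least $\log m$ bits. So it is not clear that a general algorithm must pay for the weights. We show that it must.

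**Theorem 1.1.** *Every adaptive randomized algorithm that finds the edges of all graphs with at most $m$ edges and weights in $[1,2]$ needs $\Omega(m)$ queries, even if a query may be any real linear form in the weights. If $m\to\infty$ and $m=o(n^2)$, it needs $(1-o(1))m$ queries. In particular, Problem 1 has query complexity $\Theta(m\log n/\log m)$ for all $m$.*

The proof of (2) in [6] begins by rounding the weights to multiples of $n^{-(a+6)}$. After scaling, the rounded graphs are instances of the next problem, with $W=n^{a+b+6}$.

**Problem 2** *(Integer weights).*

INPUT: a graph on $[n]$ with at most $m$ edges, whose weights are nonzero integers of absolute value at most $W$

OUTPUT: its edge set

One might expect so fine a grid to behave like the reals. It does not.

**Theorem 1.2.** *For every $W\ge2$, an adaptive randomized algorithm solves Problem 2 with probability $1-o(1)$ using*
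$$O\!\left(\frac{m\log\big(K\log(nW)\big)}{\log m}\right)$$
*cross-additive queries.*

The bound is $o(m)$ whenever $m=n^{2-o(1)}$ and $\log W=n^{o(1)}$. Thus Theorem 1.1 cannot be proved by a hard distribution on any such grid. If $K\ge\log n$ and $W$ is polynomial in $n$, the bound equals (1), so the weights cost only a constant factor.

For polynomial weights, Theorem 1.2 cannot be improved, and it needs both randomness and adaptivity.

**Theorem 1.3.** *Let $W=n^b$ for a constant $b\ge10$. The query complexity of Problem 2 is*

(i) *$\Theta\big(m\log(K\log n)/\log m\big)$ for adaptive randomized algorithms;*

(ii) *$\Theta(m\log n/\log m)$ for deterministic algorithms, and also for non-adaptive randomized algorithms.*

**Table 1.** Number of queries needed to find the edges, up to constant factors.

| Weights | Algorithms | All $m$ | $m=\Theta(n^2)$ |
|---|---|---|---|
| all equal to 1 [6] | any | $m\log K/\log m$ | $m/\log m$ |
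| Problem 2, $W=n^b$, $b\ge10$ | adaptive and randomized | $m\log(K\log n)/\log m$ | $m\log\log m/\log m$ |
| Problem 2, $W=n^b$, $b\ge10$ | deterministic or non-adaptive | $m\log n/\log m$ | $m$ |
| Problem 1 | any | $m\log n/\log m$ | $m$ |

### 1.2. Related problems

The closest earlier upper bound is [3, Theorem 2]. It attains (1) for integer weights bounded by a polynomial in $K$, and it recovers the weights as well. For $K\ge\log n$, Theorem 1.2 attains (1) for weights as large as $2^{K^{O(1)}}$. Kim [12] and Choi [5] gave polynomial-time adaptive algorithms for weighted graphs whose query counts have the order of (2). We know of no earlier $o(m)$ bound for dense graphs with polynomially large weights, and of no earlier proof of Theorem 1.1.

In sparse recovery, the adaptive lower bounds of [2,15] rely on noise. The dimension bounds of Wu and Verdú [16] concern non-adaptive recovery of the whole vector. Theorem 1.1 has exact answers and asks only for the support.

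Several of our ingredients are borrowed.

- Testing an integer modulo a random prime is standard fingerprinting [11]. Using a weak test and repairing its few failures afterwards resembles amortized equality testing [7].
- Lemma 2.1 is a randomized variant of the parity check matrices of [4], proved by a Fourier estimate in the manner of Halász [10].
- Saving a logarithmic factor in coin weighing goes back to constructions such as Lindström's [13], which need bounded weights.
- The $p$-rank of a projective plane is classical [14]. Grolmusz [9] exploited low rank modulo composite numbers for other purposes.
- Section 5 uses short kernel vectors and discrete Gaussians, as does the work of Gribelyuk et al. [8] on integer sketches. Its count of prime divisors is related to the sparsity bounds in [1].

### 1.3. Organization

Section 2 contains an anti-concentration estimate. Section 3 constructs the weighing matrix, and Section 4 uses it to prove Theorem 1.2. Theorems 1.3 and 1.1 are proved in Sections 5 and 6, which can be read independently of Sections 2–4. Section 7 lists what remains open.

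## 2. Anti-concentration modulo a prime

A vector is *$d$-sparse* if it has at most $d$ nonzero coordinates. The vector $y$ below need not be sparse.

**Lemma 2.1.** *Let $d\ge Z\ge2^{19}$ and $g\le Z^2$ be positive integers, let $p\in(Z,2Z]$ be prime, and let $y\in\mathbb F_p^g$. Let $M$ be a uniformly random $16d\times g$ matrix of zeros and ones. With probability at least $1-2^{-d}$, no $d$-sparse $y'\ne y$ satisfies $My'=My$ over $\mathbb F_p$.*

**Proof.** Let $z\in\mathbb F_p^g$ have $w\ge1$ nonzero coordinates, and let $r$ be a random row. Clearly $\Pr[r\cdot z=0]\le1/2$. Fourier inversion, Hölder's inequality and the bound $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$ also give
$$\Pr[r\cdot z=0]\le\frac1p\sum_{\theta\in\mathbb F_p}\prod_{j}\Big|\cos\frac{\pi\theta z_j}{p}\Big|
\le\frac1p\sum_{\theta\in\mathbb F_p}\Big|\cos\frac{\pi\theta}{p}\Big|^w\le\frac1p+\frac1{\sqrt w}.$$

There are at most $(gp)^t\le(2Z^3)^t$ vectors that are $t$-sparse. So at most $(2Z^3)^{\sqrt Z}\le2^Z$ candidates $y'$ differ from $y$ in at most $\sqrt Z$ coordinates. Each of them satisfies $My'=My$ with probability at most $2^{-16d}$. Each of the other candidates, of which there are at most $(2Z^3)^d$, does so with probability at most $(2Z^{-1/4})^{16d}$. The total is at most
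$$2^{Z-16d}+(2^{17}/Z)^d\le2^{-d}.\qquad\square$$

## 3. Coin weighing modulo many primes

A weighing returns the total weight of a chosen set of coins. If the weights are unbounded integers, learning $t$ of them modulo one prime takes $t$ non-adaptive weighings. The next lemma shows that far fewer suffice when different coins are read modulo different primes.

**Lemma 3.1.** *Let $Z\ge5$ be an integer, and let $p_1,\dots,p_k$ be distinct primes in $(Z,2Z]$. There is a 0/1 matrix $B=[B_1\,|\cdots|\,B_k]$ with $\ell_0$ rows, where $9\le \ell_0\le Z^{3k}$, such that*

(i) *each block $B_j$ has at least $\ell_0/3$ columns;*

(ii) *for all integer vectors $\xi_1,\dots,\xi_k$ and every $j$, the vector $B_1\xi_1+\dots+B_k\xi_k$ determines $\xi_j$ modulo $p_j$.*

**Proof.** Put $q_j=p_j^2+p_j+1\le Z^3$. Let $C_j$ be the $q_j\times q_j$ incidence matrix of the projective plane over $\mathbb F_{p_j}$. Writing $J$ for the all-ones matrix, we have
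$$C_jC_j^{\mathsf T}=p_jI+J,\qquad(\det C_j)^2=p_j^{\,q_j-1}(p_j+1)^2 .$$
The number $p_j+1$ is even and at most $2Z$, so none of our primes divides it. Thus $C_j$ is invertible modulo $p_h$ for every $h\ne j$.

Modulo $p_j$, the matrix $C_jC_j^{\mathsf T}$ has rank one. By Sylvester's rank inequality, $C_j$ has rank at most $(q_j+1)/2$ over $\mathbb F_{p_j}$. We can therefore choose $(q_j-1)/2$ unit vectors that are linearly independent modulo its column space. Let them be the columns of a 0/1 matrix $D_j$. Then there is a matrix $E_j$ over $\mathbb F_{p_j}$ with
$$E_jC_j=0,\qquad E_jD_j=I .$$

Define
$$B_j=C_1\otimes\dots\otimes C_{j-1}\otimes D_j\otimes C_{j+1}\otimes\dots\otimes C_k .$$
This is a 0/1 matrix with $\ell_0=q_1\cdots q_k$ rows and $\ell_0(q_j-1)/(2q_j)\ge\ell_0/3$ columns. Over $\mathbb F_{p_j}$, put
$$L_j=C_1^{-1}\otimes\dots\otimes C_{j-1}^{-1}\otimes E_j\otimes C_{j+1}^{-1}\otimes\dots\otimes C_k^{-1}.$$
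Then $L_jB_j=I$. For $h\ne j$, the $j$th factor of $B_h$ is $C_j$, so $L_jB_h=0$. Applying $L_j$ to $\sum_hB_h\xi_h$ therefore gives $\xi_j$ modulo $p_j$. □

## 4. Finding graphs with integer weights

In this section we prove Theorem 1.2. Put
$$Z=\lceil K(\log W)(\log n)^5\rceil,$$
so that $\log Z=O(\log(K\log(nW)))$. If $Z>n^{1/10}$, the theorem follows from (2). We may thus assume $Z\le n^{1/10}$, which gives $m\ge n^2/Z\ge n^{1.9}$.

The *star* of a vertex $u$ consists of the pairs $\{u,v\}$ with $v>u$. The total weight of any subset of a star is one cross-additive query. The following lemma finds nearly all edges.

**Lemma 4.1** *(Main lemma).* *With $O(m\log Z/\log n)$ queries one can produce a set $F$ of pairs such that, with probability $1-o(1)$, every pair in $F$ is an edge and at most $m/(\log n)^3$ edges lie outside $F$.*

Given $F$, we finish by randomized binary search, as in [12]. To test whether a subset $R$ of a star contains an edge, query $\lceil5\log n\rceil$ uniformly random subsets of $R$. If $R$ contains an edge, each answer is nonzero with probability at least $1/2$.

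In each star, test the set of pairs outside $F$. Whenever a set with more than one pair tests positive, halve it and test both halves. There are $O(n^2)$ tests, so all are correct with probability $1-o(1)$. When the conclusion of Lemma 4.1 holds, this stage uses
$$O\big(n\log n+(m/(\log n)^3)(\log n)^2\big)=O(m/\log n)$$
queries, and we abort if that budget is exceeded. Theorem 1.2 follows.

**Proof of Lemma 4.1.** Cut every star into *groups* of at most $Z^2$ pairs, using at most $n^2/Z^2+n$ groups in total. For a group $\Gamma$, let $x_\Gamma$ be its vector of weights and $d_\Gamma$ its number of edges. Put
$$k=\Big\lfloor\frac{\log n}{8\log Z}\Big\rfloor\ge\frac{\log n}{16\log Z}.$$
By the prime number theorem, $(Z,2Z]$ contains at least $Z/\log Z\ge k$ primes.

Initially all groups are active and $F$ is empty. The algorithm runs in phases with $d=Z,2Z,4Z,\dots$ until no group is active. A phase has four steps.

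1. Choose a uniformly random ordered $k$-tuple of distinct primes in $(Z,2Z]$. Take the matrix $B$ of Lemma 3.1, which has $\ell_0\le n^{3/8}$ rows. Keep $t=\lfloor\ell_0/3\rfloor$ columns of each block.
2. In each star, list the active groups in a fixed order and assign them the primes $p_1,\dots,p_k$ cyclically. Cut the list into *batches* of $kt$ consecutive groups, the last possibly incomplete. Within a batch, give each group that has prime $p_j$ its own column of $B_j$.
3. For each active $\Gamma$, choose a uniformly random 0/1 matrix $M_\Gamma$ with $16d$ rows and $|\Gamma|$ columns. Learn $M_\Gamma x_\Gamma$ modulo the prime of $\Gamma$, as explained below.
4. If some $d$-sparse vector $y'$ satisfies $M_\Gamma y'=M_\Gamma x_\Gamma$ modulo that prime, choose one, add its support to $F$, and make $\Gamma$ inactive.

For step 3, fix a batch and an index $\rho\le16d$. Row $\rho$ of $M_\Gamma$ selects a subset of $\Gamma$. Place the total weight of that subset in the coordinate of a vector $\xi$ that belongs to the column of $\Gamma$, and put zero in unused coordinates. The selected subsets are disjoint and lie in one star, so each coordinate of $B\xi$ is a single query. By Lemma 3.1, these $\ell_0$ queries give the required residue for every group of the batch. A batch thus costs $16d\ell_0$ queries.

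*Number of queries.* A group becomes inactive at the latest in the first phase with $d\ge d_\Gamma$, because the reduction of $x_\Gamma$ is then a candidate in step 4. So there are at most $\log Z+2\le\log n$ phases. The values of $d$ for which $\Gamma$ is active sum to at most $4(Z+d_\Gamma)$.

A complete batch contains $kt\ge k\ell_0/4$ groups, so it costs at most $64d/k$ per group. The complete batches together cost
$$O\Big(\frac1k\sum_\Gamma(Z+d_\Gamma)\Big)=O\Big(\frac{n^2/Z+nZ+m}{k}\Big)=O\Big(\frac{m\log Z}{\log n}\Big).$$
Each star has at most one incomplete batch per phase. These cost $O(n\cdot n^{3/8}Z^2)=O(m/\log n)$ in total.

*Correctness.* By Lemma 2.1, with probability at least $1-n^2(\log n)2^{-Z}=1-o(1)$, every vector accepted in step 4 is the true reduction of $x_\Gamma$. In that event $F$ contains only edges. Moreover, an edge is missed only if its weight is divisible by the prime assigned to its group in some phase.

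Given the earlier phases, the prime of an active group is uniform among at least $Z/\log Z$ primes. A nonzero weight has at most $\log W/\log Z$ prime divisors larger than $Z$. So the probability of divisibility in one phase is at most $(\log W)/Z\le(\log n)^{-5}$. The expected number of edges for which this ever happens is at most $m/(\log n)^4$. Markov's inequality completes the proof. □

## 5. Lower bounds for integer weights

We now prove Theorem 1.3. Its upper bounds are Theorem 1.2 and (2). For $m\le n$ its lower bounds follow from (1), so assume $m>n$.

Fix $m$ pairs and consider only graphs whose edges lie among them. A graph is then a vector $x\in\mathbb Z^m$, and a query is a 0/1 linear form. Since $m^5\le W$, the theorem follows from (1) and the next lemma.

**Lemma 5.1.** *Suppose an algorithm finds the support of every $x\in\mathbb Z^m$ with $\|x\|_\infty\le m^5$ using 0/1 linear queries. Then it needs $\Omega(m\log\log m/\log m)$ queries. If it is deterministic or non-adaptive, it needs $\Omega(m)$ queries.*

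Here and in Section 6, a deterministic algorithm is extended so that it asks the same number of queries on every input, admissible or not. Let $A(x)$ be the matrix of queries it asks on $x$. The *transcript* of $x$ is the sequence of answers. Induction on the queries shows that
$$A(x)x'=A(x)x\quad\Longrightarrow\quad x'\text{ and }x\text{ have the same transcript.}\tag{3}$$

We also use the pigeonhole principle in the following form. Let $A$ be an $\ell\times m$ matrix of zeros and ones, let $J\subseteq[m]$, and let $Q$ be a positive integer.

> (P) If $Q^{|J|}>(mQ)^\ell$, then $\ker A$ contains a nonzero integer vector supported on $J$ whose entries are less than $Q$ in absolute value.

Indeed, $A$ maps $\{0,\dots,Q-1\}^J$ to a set of size at most $(mQ)^\ell$.

Call an integer vector $v\in\ker A$ *short* if $\|v\|_\infty\le m$. Taking $Q=m+1$ in (P), we see that any $2\ell$ coordinates support a nonzero short vector. With $A=A(0)$ and (3), this shows that a deterministic algorithm needs more than $m/2$ queries.

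For randomized algorithms we need more information about the kernel. Let $V$ be the real span of the short vectors, and let $P$ be the orthogonal projection onto $V$. Put $I=\{i:P_{ii}\ge1/2\}$. Let $g_i$ be the greatest common divisor of the $i$th coordinates of the vectors in $V\cap\mathbb Z^m$.

**Lemma 5.2.** *For large $m$ and $1\le\ell\le m/100$, the following hold.*

(i) *$|I|\ge m-4\ell$, and $1\le g_i\le m$ for $i\in I$.*

(ii) *For $i\in I$ and $t\in g_i\mathbb Z$, there is $w\in V\cap\mathbb Z^m$ with $w_i=t$ and $\|w-tPe_i/P_{ii}\|_2\le m^{7/2}$.*

(iii) *If $\ell\le m\log\log m/(100\log m)$, then $g_i=1$ for all but at most $m/10$ indices $i\in I$.*

**Proof.** (i) The space $V$ meets every coordinate subspace of dimension $2\ell$ nontrivially, so its codimension is less than $2\ell$. Hence $\sum_i(1-P_{ii})<2\ell$, which bounds $|I|$. For $i\in I$ some short vector $v$ has $v_i\ne0$, and $g_i$ divides $v_i$.

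(ii) Fix such a $v$. As $v'$ runs over the short vectors, the integer vectors $v_iv'-v'_iv$ span $V_0=\{z\in V:z_i=0\}$. Each has Euclidean norm at most $2m^{5/2}$. Choose a basis of $V_0$ among them, and choose any $w^0\in V\cap\mathbb Z^m$ with $w^0_i=t$. The vector $tPe_i/P_{ii}-w^0$ lies in $V_0$. Round its coefficients in the basis to the nearest integers and add $w^0$. The resulting vector $w$ has error at most $m\cdot m^{5/2}$.

(iii) A basis of $V\cap\mathbb Z^m$ extends to a basis of $\mathbb Z^m$. So this lattice, reduced modulo any prime $p$, has dimension $\dim V$. It follows that $p$ divides fewer than $2\ell$ of the numbers $g_i$.

Put $Q=\lfloor m/(40\ell)\rfloor$, so that $\sqrt{\log m}\le Q\le m$. At most $2\ell Q\le m/20$ indices satisfy $1<g_i\le Q$. If (iii) fails, the set $J=\{i\in I:g_i>Q\}$ has at least $m/20$ elements. Then
$$Q^{|J|}\ge2^{(m/40)\log\log m}>m^{2\ell}\ge(mQ)^\ell .$$
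By (P), some nonzero short vector is supported on $J$ and has all entries less than $Q$ in absolute value. But its $i$th entry is a multiple of $g_i>Q$ for every $i\in J$, a contradiction. □

**Proof of Lemma 5.1 for randomized algorithms.** We only use the algorithm to decide whether all coordinates are nonzero, and we say that it *accepts* if it answers yes. Let $\eta>0$ be a small absolute constant. A majority vote reduces the error to $\eta$, multiplies the number of queries by a constant, and preserves non-adaptivity.

It therefore suffices to derive a contradiction from an $\ell$-query algorithm with error $\eta$ in two cases: when $\ell\le m\log\log m/(100\log m)$, and when the algorithm is non-adaptive and $\ell\le m/100$.

Put $\sigma=m^4$ and $\theta=\sum_{t\in\mathbb Z}e^{-t^2/\sigma^2}$. Consider the distribution
$$\mu(x)=\theta^{-m}e^{-\|x\|_2^2/\sigma^2}\qquad(x\in\mathbb Z^m).$$
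Let $\mu_i$ be $\mu$ conditioned on $x_i=0$, so that $\mu_i(x)=\theta\mu(x)$ when $x_i=0$. Comparing sums with integrals gives $\theta\ge\sigma$. It also gives, uniformly for $1\le g\le m$,
$$\Pr_\mu[g\mid x_i]=\frac{1+o(1)}g,\qquad \mathbb E_\mu[x_i^2\mid x_i\in g\mathbb Z]=\Big(\frac12+o(1)\Big)\sigma^2.\tag{4}$$

Under $\mu$ and under each $\mu_i$, Chebyshev's inequality shows that $\|x\|_2^2\le m\sigma^2$ with probability $1-o(1)$. Such an $x$ is admissible. Under $\mu$, all coordinates are nonzero with probability $1-o(1)$. By averaging, we can fix the random choices so that
$$\Pr_\mu[\text{reject}]+\frac1m\sum_i\Pr_{\mu_i}[\text{accept}]\le3\eta.\tag{5}$$
Let $\mathcal A$ be the set of accepted $x$ with $\|x\|_2^2\le m\sigma^2$. Then $\mu(\mathcal A)\ge1-4\eta$.

Given $x$, define $P$, $I$ and $g_i$ from $A=A(x)$. Call $i$ *good for $x$* if
$$i\in I,\qquad g_i\mid x_i,\qquad|x_i|\le4\sigma,\qquad|(Px)_i|\le4\sigma .$$
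Let $X(x)=\frac1m\sum_{i\text{ good}}g_i$. We claim that
$$\frac1m\sum_i\Pr_{\mu_i}[\text{accept}]\ge c_0\,\mathbb E_\mu[X\mathbf 1_{\mathcal A}],\qquad c_0=e^{-102}/9.\tag{6}$$

Fix, for each triple $(A,i,t)$, one vector $w$ as in Lemma 5.2(ii). Let $x\in\mathcal A$ and let $i$ be good for $x$. Take $w$ for the triple $(A(x),i,x_i)$ and put $x'=x-w$. Then $x'_i=0$. By (3), $x'$ has the same transcript as $x$, so it is accepted.

Since $\|Pe_i\|_2^2=P_{ii}\ge1/2$, we have $\|w\|_2\le6\sigma$ and
$$|\langle x,w\rangle|\le2|x_i||(Px)_i|+\|x\|_2\,m^{7/2}\le33\sigma^2 .$$
Thus $\|x'\|_2^2\le\|x\|_2^2+102\sigma^2$, and so $\mu_i(x')\ge e^{-102}\sigma\,\mu(x)$.

For fixed $i$, the vector $x'$ determines the transcript, hence $A$ and $g_i$. Together with $x_i$ it determines $x$. So $x'$ arises from at most $8\sigma/g_i+1\le9\sigma/g_i$ vectors $x$. Therefore
$$\Pr_{\mu_i}[\text{accept}]\ge c_0\sum_{x\in\mathcal A:\ i\text{ good for }x}g_i\,\mu(x).$$
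Averaging over $i$ gives (6).

It remains to show that $\mathbb E_\mu[X\mathbf 1_{\mathcal A}]\ge1/4$. For $\eta<c_0/12$, this makes (5) and (6) contradictory.

**Case 1.** *$\ell\le m\log\log m/(100\log m)$.*

Let $x\in\mathcal A$. As $\|Px\|_2^2\le\|x\|_2^2\le m\sigma^2$, each of the last two conditions for goodness fails for at most $m/16$ indices. By Lemma 5.2, at least $m-4\ell-m/10$ indices of $I$ have $g_i=1$. Hence $X(x)\ge1/2$, and $\mathbb E_\mu[X\mathbf 1_{\mathcal A}]\ge(1-4\eta)/2\ge1/4$.

**Case 2.** *The algorithm is non-adaptive and $\ell\le m/100$.*

Now $P$, $I$ and $g_i$ do not depend on $x$. Let $i\in I$ and condition on $g_i\mid x_i$. The coordinates remain independent and centred, with variances at most $\sigma^2$ by (4). By Chebyshev's inequality, $i$ is then good with probability at least $7/8$. Thus (4) and $|I|\ge0.96m$ give $\mathbb E_\mu X\ge1/2$.

On the other hand, $X\le\frac1m\sum_{i\in I}g_i\mathbf 1[g_i\mid x_i]$. The summands are independent, with means $1+o(1)$ and variances at most $(1+o(1))m$. So $\mathbb E_\mu X^2\le3$. By Cauchy–Schwarz,
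$$\mathbb E_\mu[X\mathbf 1_{\mathcal A}]\ge\tfrac12-\sqrt{12\eta}\ge\tfrac14.\qquad\square$$

## 6. Finding graphs with real weights

In this section we prove Theorem 1.1. A graph is now a vector in $\mathbb R^N$, and a query is any linear form.

**Lemma 6.1.** *Let $\ell+1\le k\le N/2$. Choose a uniformly random $k$-set $S\subseteq[N]$, and choose $x$ uniformly from $[1,2]^S$, with zeros outside $S$. An adaptive algorithm with $\ell$ linear queries outputs $S$ with probability at most*
$$e^{2k}\Big(\frac{k}{N-k}\Big)^{k-\ell-1}.$$

Suppose $k\le m$ and $k<N/2$. By the lemma, an algorithm with success probability $2/3$ has
$$\ell\ge k-1-\frac{2k+1}{\ln((N-k)/k)} .$$
Taking $k=\min\{m,\lfloor N/100\rfloor\}$ gives $\ell\ge k/2-2$. Since at least one query is needed, $\ell=\Omega(m)$. If $m\to\infty$ and $m=o(n^2)$, taking $k=m$ gives $\ell\ge(1-o(1))m$. Together with (1) and (2), this proves Theorem 1.1.

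To prove Lemma 6.1, we move each input to a sparser vector with the same transcript and compare volumes. The move depends on the transcript, so we first check that it preserves volume. Write $Y(x)$ for the transcript of a deterministic algorithm on $x$. In dimension zero, a point has volume one.

**Lemma 6.2.** *Let $E$ and $E'$ be affine subspaces that are translates of each other. Let $X\subseteq E$ and $X'\subseteq E'$ be Borel sets with $Y(X)=Y(X')$. Suppose each transcript in $Y(X)$ is produced by only one point of $E$. Then the volume of $X$ in $E$ equals the volume of $X'$ in $E'$.*

**Proof.** We use induction on the number of queries, for all algorithms at once. If one of $X,X'$ is empty then so is the other, so assume both are nonempty. If there are no queries, uniqueness forces $E$ to be a point, and both volumes are one.

Otherwise let $\varphi$ be the first query. If $\varphi$ is constant on $E$, it is constant on $E'$, and the two constants agree because $Y(X)=Y(X')$. We then apply induction to the algorithm that follows this answer.

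If $\varphi$ is not constant on $E$, intersect all four sets with the hyperplane $\varphi=y$. The slices satisfy the hypotheses for the algorithm that follows the answer $y$. So the slices of $X$ and $X'$ have equal volume. Now integrate over $y$. The Jacobian factor is the same for $E$ and $E'$, since they are parallel. □

**Proof of Lemma 6.1.** By averaging, assume that the algorithm is deterministic. Give it one extra query, the sum of all coordinates, so that $A(x)$ has $\ell+1$ rows.

For $T\subseteq S$, let $X_{S,T}$ be the Borel set of those $x\in[1,2]^S$ for which

- the algorithm outputs $S$;
- the columns of $A(x)$ indexed by $T$ are linearly independent;
- $A(x)x$ is a nonnegative combination of these columns.

By Carathéodory's theorem for cones, every $x\in[1,2]^S$ on which the algorithm is correct lies in some $X_{S,T}$ with $|T|\le\ell+1$.

For $x\in X_{S,T}$, let $z(x)$ be the unique vector supported on $T$ with $A(x)z(x)=A(x)x$. By (3), it has the same transcript as $x$, and in particular the same coordinate sum. Hence it lies in
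$$\Delta_{S,T}=\Big\{z\in\mathbb R_{\ge0}^T:\ \sum_iz_i\le2k,\ \text{the algorithm outputs }S\text{ on }z\Big\}.$$

Fix $u\in[1,2]^{S\setminus T}$. Put $E=u+\mathbb R^T$, $E'=\mathbb R^T$, $X=X_{S,T}\cap E$ and $X'=z(X)$. By independence of the columns, each transcript in $Y(X)$ is produced by only one point of $E$. The Borel map $z$ is therefore injective on $X$, so $X'$ is Borel by the Lusin–Souslin theorem. Lemma 6.2 gives
$$\operatorname{vol}(X)=\operatorname{vol}(X')\le\operatorname{vol}(\Delta_{S,T}).$$
Integrating over the unit cube of values of $u$, we get $\operatorname{vol}(X_{S,T})\le\operatorname{vol}(\Delta_{S,T})$.

For a fixed $T$ of size $r$, the sets $\Delta_{S,T}$ are pairwise disjoint, because the output determines $S$. They lie in a simplex of volume $(2k)^r/r!$. The success probability is therefore at most
$$\binom Nk^{-1}\sum_{r\le\ell+1}\binom Nr\frac{(2k)^r}{r!}.$$
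Finally, $\binom Nr/\binom Nk\le(k/(N-k))^{k-r}\le(k/(N-k))^{k-\ell-1}$ for $r\le\ell+1$, and $\sum_r(2k)^r/r!=e^{2k}$. □

## 7. Concluding remarks

The bound of Choi and Kim is optimal for real weights at every density. On the grid used in their proof it can be improved by a factor of order $\log m/\log\log m$ for dense graphs. The difference is that a nonzero integer can be recognized from a residue of about $\log\log W$ bits, and Lemma 3.1 packs many such residues into each answer.

Our lower bounds for integer weights use both signs and assume $W\ge n^{10}$. We have not proved them for positive weights or for smaller powers of $n$. Nor have we shown that the dependence on $W$ in Theorem 1.2 is optimal when $W$ is superpolynomial. The decoding in step 4 is by exhaustive search, and we make no claim about running time.
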